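# Frequency-Domain Stability of Reset Control Systems Beyond the $H_\beta$ Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequency response tests for zero-crossing reset control systems rely on the $H_\beta$ condition, which fails for a Clegg integrator in a loop with delay. In this paper a sufficient frequency-domain condition with dynamic multipliers is developed. It applies to loops with a stable base linear system, a constant delay, and a diagonal reset matrix with entries in $(-1,1)$. It gives exponential input-to-state stability for bounded measurable inputs, without a dwell time. Every such delay-free loop satisfying the $H_\beta$ condition, with a strict reset inequality, passes the new test and still passes it after a small delay is added. For a Clegg integrator driving a chain of first order lags with a delay or at least three lags, the $H_\beta$ condition fails at every gain. For these plants the new test certifies at least a quarter of the stable gain range of the base linear system if the reset coefficient is non-negative, and a fraction tending to one as one lag becomes dominant.

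## 1 Introduction

Reset controllers are used in motion control because they have less phase lag than linear filters with a similar gain. The basic elements are the Clegg Integrator (CI) [1], its proportional version (PCI), and the generalized first and second order reset elements (GFORE, GSORE) [2–4]. They are tuned on measured Frequency Response Functions (FRFs), so stability should be assessed from the same data.

Lyapunov methods [5–7] and methods for reset systems with delay [8,9] require a parametric model. Input-output methods are based on integral quadratic constraints [10], passivity [11], sector bounds [12], or scaled graphs [13,14]. The last three describe the reset element by frequency-independent bounds.

For the zero-crossing reset law the main tool is the $H_\beta$ condition [5], which characterizes quadratic stability. Dastjerdi, Astolfi and HosseinNia [15, Theorem 1] turned it into a test on the Nyquist Stability Vector (NSV). Their conclusions are asymptotic stability and the uniform bounded-input bounded-state (UBIBS) property for Bohl inputs, with a dwell time assumed if a shaping filter is present. Hosseini and HosseinNia [16] extended the test to parallel architectures and corrected the treatment of feedthrough. Input-to-state estimates based on a quadratic Lyapunov function are given in [17].

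These tests inherit the limits of the $H_\beta$ condition. For the CI, [15] requires the linear part to have relative degree one and no pole at the origin. Moreover, it is shown in [16] that the test is infeasible for the CI and the PCI whenever the plant has a delay.

In this paper these obstructions are removed by an inequality which bounds the increments of a reset state by its derivative and by the energy lost at the resets. The contributions are as follows.

- Theorem 1 adds a multiplier term to the NSV test. It gives exponential input-to-state stability for all bounded measurable inputs, with a shaping filter and without a dwell time. Theorem 3 treats several reset states.
- The test contains the $H_\beta$ condition with a strict reset inequality, and certifies a positive delay margin whenever that condition holds (Corollary 1).
- For a CI driving a chain of lags with a delay or at least three lags, the $H_\beta$ condition certifies no gain. The new test recovers the gain range of the base linear system up to a factor of four for non-negative reset coefficients, and asymptotically all of it for lag-dominant plants (Theorem 2).

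The conditions are only sufficient and, as in [15,16], the base linear system must be stable. For the PCI it is the corrected test of [16] that is extended, since the PCI case of [15, Theorem 1] is false as stated (Section 5.3).

The proofs use integral quadratic constraints [18], the description of resets as impulses acting on the base linear system [20], and classical truncation and exponential weighting [21]. The frequency weight has the form of the real part of a Zames–Falb multiplier [19], although it is valid for a different reason.

Section 2 introduces the model and the multipliers. Sections 3 and 4 treat first and higher order elements, Section 5 gives examples, and Section 6 concludes.

## 2 Preliminaries

The architecture of [15] is considered, with a delay $h\ge0$ at the plant input:
$$u_1=C_{L_1}(r-y),\qquad e_r=\mathcal C_su_1,\qquad y=Ge^{-sh}(C_{L_2}u_r+d).$$
The transfer functions $C_{L_1}$, $C_{L_2}$, $\mathcal C_s$ and $G$ are rational and proper, $G$ is strictly proper, and $\mathcal C_s$ is stable. The reset element has input $u_1$ and output $u_r$, and is triggered by $e_r$.

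Let $x_r\in\mathbb R^{n_r}$ contain the states that are reset, let $\zeta$ contain all other states, and set $x=[x_r^T\ \zeta^T]^T$ and $B_0=[I_{n_r}\ 0]^T$. The closed loop has the form
$$\begin{aligned}\dot x(t)&=A_0x(t)+A_1x(t-h)+\bar Bw(t),\\ x_r(t_k^+)&=A_\rho x_r(t_k),\qquad \zeta(t_k^+)=\zeta(t_k),\\ e_r(t)&=\bar C_ex(t)+D_ew(t),\qquad \bar C_eB_0=0,\end{aligned}\tag{1}$$
where $w$ contains $r$, $d$ and their delayed copies. The parallel architecture of [16] also has this form. The base linear system is (1) without resets.

Below, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(\mathbb R)$, $\|\cdot\|_\infty$ is the supremum norm, a hat denotes the Fourier transform, and $\operatorname{He}M=(M+M^*)/2$.

**Definition 1.** Let the initial function $x_0$ on $[-h,0]$ and the input $w$ be bounded and measurable. A *solution* on $[0,T_{\max})$ is a left-continuous function satisfying (1) which is absolutely continuous between reset instants $0\le t_1\le t_2\le\cdots$. These instants satisfy $e_r(t_k)=0$, and finitely many lie in each compact subinterval. Coinciding resets are applied one after another.

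A zero of $e_r$ need not cause a reset. Hence the usual reset law, sign-change detection and time regularization are all covered. Existence and uniqueness are not discussed. If the resets accumulate, the estimates below hold up to the accumulation time.

**Definition 2.** System (1) is *exponentially input-to-state stable* (EISS) if there are $K,\varepsilon>0$ such that every solution satisfies
$$|x(t)|\le K\big(e^{-\varepsilon t}\|x_0\|_\infty+\|w\|_\infty\big),\qquad 0\le t<T_{\max}.$$

EISS implies global uniform asymptotic stability for $w=0$ and the UBIBS property.

Let $A(s)=A_0+A_1e^{-sh}$ and $X(s)=(sI-A(s))^{-1}$. For $\varrho=\varrho^T$ and $\beta\in\mathbb R^{n_r}$ define
$$S=B_0^TXB_0,\qquad Z=-\bar C_eXB_0,\qquad V=sS-I,\qquad H=\varrho S+\beta Z.\tag{2}$$
For $h=0$, the $H_\beta$ condition requires a stable base linear system and a strictly positive real $H$, for some $\beta$ and some $\varrho>0$ with $A_\rho^T\varrho A_\rho-\varrho\le0$. In particular, $\operatorname{He}H(j\omega)>0$ for all finite $\omega$. In [15] the reset inequality is taken to be strict, which is automatic if $n_r=1$ and $|A_\rho|<1$.

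The base linear system is stable if $\det(sI-A(s))\ne0$ for $\Re s\ge0$. Its fundamental solution $\Phi$, whose Laplace transform is $X$, then satisfies $|\Phi(t)|\le Ke^{-3\varepsilon_0t}$ for some $\varepsilon_0>0$ [22]. Since $sX-I=A(s)X$ and $sZ=-\bar C_e(sX-I)B_0$, it follows that
$$|X|+|sX-I|+|S|+|V|\le\frac K{1+|s|},\qquad |Z|\le\frac K{(1+|s|)^2}\tag{3}$$
for $\Re s\ge-2\varepsilon_0$. By Cauchy's estimate, the derivatives obey bounds of the same form for $\Re s\ge-\varepsilon_0$.

The functions in (2) are computed from FRF data. A first order element is given by $\dot x_r=-ax_r+u_1$, $u_r=C_rx_r+D_ru_1$, with base transfer function $C_R$. The triple $(a,C_r,D_r)$ is $(\omega_r,\omega_r,0)$ for the GFORE, $(0,1,0)$ for the CI, and $(0,\omega_r,1)$ for the PCI. With $G_0=C_{L_1}C_{L_2}Ge^{-sh}$ and $L=C_RG_0$,
$$P=\frac{C_rG_0}{1+D_rG_0},\quad F=a+P,\quad S=\frac1{s+F},\quad Z=\mathcal C_sPS,\quad V=-FS.\tag{4}$$
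A filter in parallel with the reset element is added to $D_r$ in (4).

The main technical lemma concerns a single reset state. For $-1<\gamma<1$ let
$$c_\gamma=\frac{1-\gamma}{1-|\gamma|},$$
so that $c_\gamma=1$ for $\gamma\ge0$. A *$\gamma$-reset signal* is a left-continuous, piecewise locally absolutely continuous $f:\mathbb R\to\mathbb R$ whose only jumps are finitely many resets $f_k\mapsto\gamma f_k$ at instants $t_k$. Here $f_k$ is the value just before the $k$-th reset. The symbol $\dot f$ denotes the derivative between resets, without impulses. The energy lost in an interval $\mathcal I$ is
$$D(\mathcal I)=\sum_{t_k\in \mathcal I}(1-\gamma^2)f_k^2 .$$

**Lemma 1.** *Let $f$ be a $\gamma$-reset signal.*

1. *If $t'<t$ are not reset instants, then*
$$|f(t)-f(t')|\le\int_{t'}^t|\dot f|+\sqrt{c_\gamma D((t',t))}.$$
2. *If $f,\dot f\in L_2$, then $D(\mathbb R)=2\langle f,\dot f\rangle$ and, for all $\tau>0$ and $0<\theta<1$,*
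$$\|f-f(\cdot-\tau)\|^2\le\frac{c_\gamma\tau}{\theta}D(\mathbb R)+\frac{\tau^2}{1-\theta}\|\dot f\|^2.\tag{5}$$
3. *If all resets lie in $[0,T)$, then $\sum_k(1-\gamma)|f_k|\le c_\gamma\big(|f(0)|+\int_0^T|\dot f|\big)$.*

**Proof.** See Appendix A. ∎

**Definition 3.** A *multiplier* is a triple $(W,\lambda,\eta)$ given by
$$W(\omega)=2\int(1-\cos\omega\tau)\,d\nu,\qquad\lambda=\int\frac\tau\theta\,d\nu,\qquad\eta=\int\frac{\tau^2}{1-\theta}\,d\nu,$$
where $\nu$ is a finite non-negative measure on the pairs $(\tau,\theta)\in(0,\infty)\times(0,1)$ for which $\lambda$ and $\eta$ are finite.

The function $W$ is bounded. Integrating (5) with respect to $\nu$ and using Parseval's identity gives
$$\frac1{2\pi}\int_{\mathbb R}W|\hat f|^2d\omega\le c_\gamma\lambda D(\mathbb R)+\eta\|\dot f\|^2.\tag{6}$$
For fixed $\theta$ and $m,b>0$, the density $\frac{mb}2e^{-b\tau}$ in $\tau$ gives the multiplier
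$$W(\omega)=\frac{m\omega^2}{\omega^2+b^2},\qquad\lambda=\frac m{2b\theta},\qquad\eta=\frac m{b^2(1-\theta)}.\tag{7}$$

## 3 Stability analysis with first order reset elements

In this section $n_r=1$. The NSV is first extended by a third component.

**Definition 4.** The *extended NSV* associated with a multiplier is
$$\vec{\mathcal N}(\omega)=\big[\ \Re Z(j\omega)\quad\ \Re S(j\omega)\quad\ W(\omega)|S(j\omega)|^2-\eta|V(j\omega)|^2\ \big]^T.$$

For the GFORE and the CI the first two components are $\mathcal N_\chi/|1+L|^2$ and $\mathcal N_\Upsilon/(C_r|1+L|^2)$, where $[\mathcal N_\chi\ \ \mathcal N_\Upsilon]^T$ is the NSV of [15].

**Theorem 1.** *The reset control system (1) with $n_r=1$ is EISS if the following conditions hold.*

- *The base linear system is stable.*
- *$A_\rho=\gamma$ with $-1<\gamma<1$.*
- *There are a multiplier, $\beta\in\mathbb R$, $\varrho\ge2c_\gamma\lambda$ and $\delta>0$ such that, for all $\omega\ge0$,*
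$$\Psi(\omega):=[\,\beta\ \ \varrho\ \ 1\,]\,\vec{\mathcal N}(\omega)=\Re H+W|S|^2-\eta|V|^2\ge\frac\delta{1+\omega^2}.\tag{8}$$

**Proof.** Matrix notation is used so that the proof also serves in Section 4. The constants $K$ do not depend on the solution or on $T$. There are four steps.

- Step 1: Inequality (8) is shifted slightly into the left half-plane.
- Step 2: The solution is truncated and weighted, and the multiplier is applied.
- Step 3: The reset condition is used to bound the train of jumps.
- Step 4: This bound is converted into a pointwise estimate.

*Step 1.* For $0\le\varepsilon\le\varepsilon_0$ let
$$S_\varepsilon=S(j\omega-\varepsilon),\qquad Z_\varepsilon=Z(j\omega-\varepsilon),\qquad V_\varepsilon=j\omega S_\varepsilon-I=V(j\omega-\varepsilon)+\varepsilon S_\varepsilon,$$
and
$$\Psi_\varepsilon=\operatorname{He}(\beta Z_\varepsilon)-\operatorname{He}(S_\varepsilon^*\varrho V_\varepsilon)+S_\varepsilon^*WS_\varepsilon-V_\varepsilon^*\eta V_\varepsilon .$$
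Since $\operatorname{He}(S_0^*\varrho V_0)=-\operatorname{He}(\varrho S_0)$, one has $\Psi_0=\Psi$. By (3) and the bounds on the derivatives, $|\Psi_\varepsilon-\Psi_0|\le K\varepsilon/(1+\omega^2)$. Negative frequencies follow by conjugation. Hence $\varepsilon\in(0,\varepsilon_0]$ can be fixed so that
$$\Psi_\varepsilon(\omega)\ge\frac{\delta}{2(1+\omega^2)}I,\qquad\omega\in\mathbb R.\tag{9}$$

*Step 2.* Fix a solution and $0<T<T_{\max}$. Keep only the resets with $t_k<T$, set $w=0$ after $T$, and continue with the base linear dynamics. This does not change $x$ on $[0,T]$. Let $J_k$ be the jump of $x_r$ at the $k$-th reset, and set $\Phi(t)=0$ for $t\le0$. Variation of constants gives
$$x(t)=x_l(t)+\sum_k\Phi(t-t_k)B_0J_k,\tag{10}$$
where $x_l$ is the base linear response to $x_0$ and the truncated input. For $t\ge0$, both $|x_l(t)|$ and, almost everywhere, $|\dot x_l(t)|$ are bounded by
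$$K\big(e^{-2\varepsilon t}\|x_0\|_\infty+\min\{1,e^{-2\varepsilon(t-T)}\}\|w\|_\infty\big).\tag{11}$$
Define
$$R=\|x_0\|_\infty+e^{\varepsilon T}\|w\|_\infty,\qquad\hat\mu(\omega)=\sum_ke^{(\varepsilon-j\omega)t_k}J_k,\qquad N^2=\frac1{2\pi}\int_{\mathbb R}\frac{|\hat\mu|^2}{1+\omega^2}d\omega .$$
There are finitely many resets, so $N<\infty$.

Let $\Pi(t)=e^{\varepsilon t}\sum_k\Phi(t-t_k)B_0J_k$ and $p=B_0^T\Pi$. The Fourier transforms of $\Pi$ and $\dot\Pi$ are $X(j\omega-\varepsilon)B_0\hat\mu$ and $(j\omega X(j\omega-\varepsilon)-I)B_0\hat\mu$. Those of $p$ and $\dot p$ are therefore $S_\varepsilon\hat\mu$ and $V_\varepsilon\hat\mu$, and (3) gives
$$\|p\|+\|\dot p\|\le\|\Pi\|+\|\dot\Pi\|\le KN.\tag{12}$$

Set $f(t)=e^{\varepsilon t}x_r(t)$ for $t\ge0$ and $f(t)=e^tx_r(0)$ for $t<0$. This is a $\gamma$-reset signal. By (10) and (11),
$$\|f-p\|+\|\dot f-\dot p\|\le KR.\tag{13}$$
Consider the bounded quadratic form on $L_2\times L_2$
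$$q(u,v)=\langle u,\varrho v\rangle+\langle v,\eta v\rangle-\frac1{2\pi}\int_{\mathbb R}\hat u^*W\hat u\,d\omega .$$
From (6), $D(\mathbb R)=2\langle f,\dot f\rangle\ge0$ and $\varrho\ge2c_\gamma\lambda$, one obtains
$$q(f,\dot f)\ge0.\tag{14}$$
Together with (12) and (13), this gives
$$-q(p,\dot p)\le q(f,\dot f)-q(p,\dot p)\le KR(N+R).\tag{15}$$

*Step 3.* Let $e_l=\bar C_ex_l+D_ew$ and $z=-\bar C_e\Phi B_0$. By (10), the reset condition $e_r(t_k)=0$ reads
$$e_l(t_k)=\sum_iz(t_k-t_i)J_i .$$
The function $e^{\varepsilon t}z(t)$ is continuous on $\mathbb R$ because $\bar C_eB_0=0$. It is integrable, and so is its transform $Z_\varepsilon$. Fourier inversion therefore holds at every point, and
$$\frac1{2\pi}\int_{\mathbb R}\hat\mu^*\beta Z_\varepsilon\hat\mu\,d\omega=\sum_ke^{2\varepsilon t_k}J_k^T\beta\,e_l(t_k)=:E .$$
By (11),
$$|E|\le K\|x_0\|_\infty\sum_k|J_k|+K\|w\|_\infty\sum_ke^{2\varepsilon t_k}|J_k| .$$
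Apply part 3 of Lemma 1 to the reset signals $e^{-\varepsilon t}f$ and $e^{\varepsilon t}f$. The Cauchy–Schwarz inequality on $[0,T]$ and the bound $\|f\|+\|\dot f\|\le K(N+R)$ give
$$\sum_k|J_k|\le K(N+R),\qquad\sum_ke^{2\varepsilon t_k}|J_k|\le Ke^{\varepsilon T}(N+R).$$
Thus $|E|\le KR(N+R)$, whatever the number and spacing of the resets. By (9), Parseval's identity and (15),
$$\frac\delta2N^2\le\frac1{2\pi}\int_{\mathbb R}\hat\mu^*\Psi_\varepsilon\hat\mu\,d\omega=E-q(p,\dot p)\le KR(N+R).$$
Hence $N\le KR$.

*Step 4.* The function $\Pi$ has no jumps on $[T,\infty)$, so $|\Pi(T)|^2\le2\|\Pi\|\,\|\dot\Pi\|\le KR^2$. Therefore
$$|x(T)|\le|x_l(T)|+e^{-\varepsilon T}|\Pi(T)|\le K\big(e^{-\varepsilon T}\|x_0\|_\infty+\|w\|_\infty\big).\qquad∎$$

**Remark 1.** If $\nu$ is supported on finitely many prescribed points, the conditions are linear in $\varrho$, $\beta$, $\delta$ and the masses of $\nu$. The search on a frequency grid is then a linear program. Moreover, by (4),
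$$\Psi/|S|^2\ge W-\varrho|F|-\eta|F|^2-|\beta\,\mathcal C_sP|\,(\omega+|F|).$$
Where this lower bound is uniformly positive, no phase information on the plant is needed.

The next result compares Theorem 1 with the $H_\beta$ condition. It imposes nothing on the limit of $\omega^2\Re H(j\omega)$, which is the source of the relative degree restriction in [15,16].

**Corollary 1.** *Let $-1<\gamma<1$. Suppose that for $h=0$ the base linear system is stable and that, for some $\varrho>0$ and $\beta$, one has $\Re H(j\omega)>0$ for all $\omega\in[0,\infty)$. Then there is $h_0>0$ such that the conditions of Theorem 1 hold for all $h\in[0,h_0]$, with one and the same multiplier.*

**Proof.** One has $|A(j\omega)|\le|A_0|+|A_1|$, $S=(1+V)/(j\omega)$ and $\Re S=-\Re(S^*V)$. Hence there are $M>0$ and $\Omega\ge3M$, independent of $h$, such that
$$|V|\le M/\omega,\qquad|S|^2\ge1/(2\omega^2),\qquad|\Re H|\le M/\omega^2\qquad(\omega\ge\Omega).$$
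Use (7) with $\theta=1/2$, $m=4(M+2)$ and $b\ge\Omega$, so that $\lambda=m/b$ and $\eta=2m/b^2$. Take $b$ so large that $2c_\gamma\lambda\le\varrho$, $\eta M^2\le1$ and, for $h=0$, $\eta|V|^2<\Re H$ on $[0,\Omega]$.

For $\omega\ge b$ one has $W\ge m/2$, so $\omega^2\Psi\ge-M+m/4-1=1$ for every $h$. On $[\Omega,b]$ one has $W\ge\eta\omega^2/4$, so $W|S|^2\ge\eta/8\ge\eta|V|^2$. Thus $\Psi>0$ on $[0,b]$ when $h=0$.

Characteristic roots with $\Re s\ge0$ satisfy $|s|\le|A_0|+|A_1|$. On this compact set $A(s)\to A_0+A_1$ uniformly as $h\to0$. Hence both the stability of the base linear system and the positivity of $\Psi$ on $[0,b]$ persist for small $h$. ∎

For $\beta=0$ the test has a graphical form: the Nyquist plot of $F$ must stay in a disc whose radius grows with frequency.

**Corollary 2.** *Consider a first order element with $-1<\gamma<1$. Suppose that the $\zeta$-dynamics with $x_r\equiv0$ are stable. If there are $\varrho,b>0$ such that*
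$$\Big|F(j\omega)-\frac\varrho2\Big|^2<\frac{\varrho^2}4+\frac\varrho{\varrho+c_\gamma b}\cdot\frac{b^2\omega^2}{b^2+\omega^2},\qquad\omega\in[0,\infty],\tag{16}$$
*then the conditions of Theorem 1 hold, and (1) is EISS.*

**Proof.** In (7) take $\theta=c_\gamma b/(\varrho+c_\gamma b)$ and $m=b^2(1-\theta)$. Then $\eta=1$, $2c_\gamma\lambda=\varrho$, and $W$ is the last term of (16). With $\beta=0$, (4) gives
$$\Psi=|S|^2\big(W+\varrho\Re F-|F|^2\big).$$
The bracket has a positive minimum on $[0,\infty]$ and $F$ is bounded, so (8) holds.

It remains to prove that the base linear system is stable. For $\alpha\in[0,1]$ the function $F_\alpha=(1-\alpha)\varrho/2+\alpha F$ satisfies (16). The value $-j\omega$ does not, because $W\le\omega^2$. Hence $s+F_\alpha(s)$ has no zero on the imaginary axis. Since the $F_\alpha$ are analytic and uniformly bounded in $\Re s\ge0$, the argument principle shows that $s+F$ has as many zeros there as $s+\varrho/2$, namely none. By the Schur complement formula, $\det(sI-A(s))$ is the product of $s+F(s)$ and the characteristic function of the $\zeta$-dynamics. ∎

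The size of the improvement is now quantified on a standard class of plants.

**Theorem 2.** *Consider the CI with $-1<\gamma<1$, $\mathcal C_s=1$, and*
$$G_0(s)=P(s)=\frac{k\,e^{-sh}}{\prod_{i=1}^n(1+T_is)},\qquad k>0,\quad T_1\ge\dots\ge T_n>0,\quad n\ge1,\tag{17}$$
*with the rational part realized minimally. Suppose that $h>0$ or $n\ge3$. Let $\sigma=h+T_2+\dots+T_n$, and let $(0,k_L)$ be the range of gains for which the base linear system is stable. Then the following statements hold.*

1. *For every $k\in(0,k_L)$, $\varrho>0$ and $\beta$, the function $\Re H(j\omega)$ takes negative values. Hence the $H_\beta$ condition certifies no gain.*
2. *$\sigma k_L\le\min\{2,\,1+\sigma/T_1\}$.*
3. *Condition (16) is feasible if $\sigma k<2/(2+\sqrt3\,c_\gamma)$. In particular, for $\gamma\ge0$ the loop is EISS for all $k\le k_L/4$.*
4. *For each $\alpha\in(0,1)$ there is $M$, depending only on $\alpha$ and $\gamma$, such that (16) is feasible for all $k\le\alpha k_L$ whenever $T_1\ge M\sigma$.*

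**Proof.** See Appendix B. ∎

**Remark 2.** The improvement is not confined to integrators. Let $P$ be given by (17), with $k$ as in statement 3. Then (16) is feasible for every $a>0$, whereas the $H_\beta$ condition fails for all small $a>0$ (see Appendix B). This covers the GFORE with $\omega_r=a$ and $G_0=P/\omega_r$.

**Remark 3.** A direct scaled graph argument does not give Theorem 2. Rescaling time changes the gain of an input-output pair of the CI but not its angle, so its scaled graph is a union of rays. The full Nyquist plot of (17) meets every ray from the origin.

## 4 Stability analysis with higher order reset elements

In this section one multiplier is assigned to each reset state. If all states of an element with realization $(A_r,B_r,C_r,D_r)$ are reset, then
$$S=\Big(sI-A_r+\frac{G_0}{1+D_rG_0}B_rC_r\Big)^{-1},\qquad Z=\frac{\mathcal C_sG_0}{1+D_rG_0}C_rS,$$
so that again only the FRF of the plant is needed.

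**Theorem 3.** *The reset control system (1) is EISS if the following conditions hold.*

- *The base linear system is stable.*
- *$A_\rho=\operatorname{diag}(\gamma_1,\dots,\gamma_{n_r})$ with $-1<\gamma_i<1$.*
- *There are multipliers $(W_i,\lambda_i,\eta_i)$, $\varrho=\varrho^T$, $\beta\in\mathbb R^{n_r}$ and $\delta>0$ such that*
$$\varrho-A_\rho\varrho A_\rho\ge2\operatorname{diag}\big(c_{\gamma_i}\lambda_i(1-\gamma_i^2)\big)\tag{18}$$
*and, with $W=\operatorname{diag}(W_i)$ and $\eta=\operatorname{diag}(\eta_i)$,*
$$\operatorname{He}H+S^*WS-V^*\eta V\ge\frac\delta{1+\omega^2}I,\qquad\omega\ge0.$$

**Proof.** In the proof of Theorem 1, the $i$-th component of $f$ is now a $\gamma_i$-reset signal, with lost energy $D_i$. Integrating the derivative of $f^T\varrho f$ over $\mathbb R$ and using (18) gives
$$2\langle f,\varrho\dot f\rangle=\sum_kf_k^T(\varrho-A_\rho\varrho A_\rho)f_k\ge2\sum_ic_{\gamma_i}\lambda_iD_i(\mathbb R).$$
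Summing (6) over the components then yields (14). In Step 3, part 3 of Lemma 1 is applied to each component. The rest of the proof is unchanged. ∎

**Corollary 3.** *Let $A_\rho$ be as in Theorem 3. Suppose that for $h=0$ the base linear system is stable, $A_\rho\varrho A_\rho-\varrho<0$, and $\operatorname{He}H(j\omega)>0$ for all $\omega\in[0,\infty)$. Then the conditions of Theorem 3 hold for all sufficiently small $h\ge0$.*

**Proof.** Repeat the proof of Corollary 1 with the same multiplier for all states, replacing $|S|^2$, $|V|^2$ and $\Re H$ by $S^*S$, $V^*V$ and $\operatorname{He}H$. Since $\lambda\to0$ as $b\to\infty$, (18) holds for large $b$. ∎

The GSORE test [15, Theorem 2] proceeds by verifying these hypotheses for one realization. Theorem 3 applies to any order and realization. The second order element with a single reset state studied in [15] is covered by Theorem 1, with $S=sC_R/(1+L)$ and $Z=\mathcal C_sL/(1+L)$.

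## 5 Illustrative Examples

In all examples $\mathcal C_s=1$.

### 5.1 A PCI with an integrating plant and delay

Let $G_0=e^{-sh}/(2hs)$ and $\omega_r=1/(8h)$, which is the standard PI tuning of [23]. Rescale time so that $h=1$. Then $P=1/(8Q)$ with $Q=1+2se^s$. The $\zeta$-dynamics $\dot\zeta(t)=-\zeta(t-1)/2$ are stable, since $1/2<\pi/2$. On the imaginary axis,
$$8|Q|^2\,\Re H/|S|^2=\varrho(1-2\omega\sin\omega)+\beta\big(\tfrac18-2\omega^2\cos\omega\big).$$
This takes negative values for every $(\varrho,\beta)\ne0$, so the $H_\beta$ test fails, in agreement with [16].

Now take $\varrho=1/5$ and $b=2$ in (16). One has
$$|P|^2-\varrho\Re P=\frac\varrho8\cdot\frac{2\omega\sin\omega-3/8}{|Q|^2}<\frac\varrho4\cdot\frac{\omega\sin\omega}{|Q|^2}\le\frac{5\varrho}{16}\cdot\frac{4\omega^2}{4+\omega^2}.$$
For $\omega\le4$ the last step follows from $|Q|^2=1+4\omega(\omega-\sin\omega)\ge1$ and $\min\{1,1/\omega\}(1+\omega^2/4)\le5/4$. For $\omega\ge4$ it follows from $|Q|^2\ge\omega$.

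Thus (16) holds if $\varrho+2c_\gamma\le16/5$, that is, if $c_\gamma\le3/2$. The loop is EISS for all $-1/5\le\gamma<1$.

### 5.2 A CI with a plant pole at the origin

Let $G_0=(s+1)/(s(s+2))$, a case excluded in [15]. The characteristic polynomial $\chi=s^3+2s^2+s+1$ is Hurwitz, and
$$|\chi|^2\,\Re H=\beta+(\varrho-\beta)\omega^2-\beta\omega^4 .$$
This cannot be positive both at $\omega=0$ and for large $\omega$, so the $H_\beta$ condition fails.

Take (7) with $m=1$, $b=2$ and $\theta=1/2$, so that $\lambda=\eta=1/2$. With $\beta=3/4$ and $\varrho=c_\gamma+1$,
$$|\chi|^2\,\Psi=\tfrac14+\big(c_\gamma-\tfrac14\big)\omega^2+\tfrac14\omega^4 .$$
Hence (8) holds, and the loop is EISS for all $-1<\gamma<1$.

### 5.3 The role of the feedthrough term

The NSV of [15] uses $C_R/(1+L)$ in place of $C_rS$. It is observed in [16] that this is not valid when $D_r\ne0$. The following example shows that it can certify an unstable loop. Consider the PCI with $\omega_r=1/2$, $\gamma=0$, $C_{L_1}=1$, and
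$$G_0=\frac{-0.5s+0.202}{s^2+0.8s+1.078}.$$
There is no pole-zero cancellation, and $\chi=(s+0.1)\big((s+0.1)^2+1\big)$ is Hurwitz. Moreover,
$$|\chi|^2\,\Re\frac{C_R}{1+L}=\omega^2(\omega^4-2.118\,\omega^2+1.22934)+0.054439>0,$$
since the quadratic in $\omega^2$ has negative discriminant. Thus $\mathcal N_\Upsilon>0$, the system is of Type I, and the hypotheses of [15, Theorem 1] hold.

For $w=0$ the loop has the realization
$$\dot x_r=e_r,\qquad\dot e_r=0.25x_r-0.3e_r+v,\qquad\dot v=-0.101x_r-1.28e_r .$$
Starting from $(x_r,e_r,v)=(0,0,1)$, one finds $x_r=e^{-t/10}(1-\cos t)$. The first reset occurs at $t_1=2\arctan10<\pi$, where $x_r=\frac{200}{101}e^{-t_1/10}$ and $\dot e_r=-e^{-t_1/10}$. After the reset the state is $-\frac{151}{101}e^{-t_1/10}$ times the initial state. This factor exceeds $1.09$ in modulus, so the solution diverges.

## 6 Conclusion

A family of dynamic multipliers for reset elements has been derived from a bound on the increments of the reset state. For a stable base linear system and reset coefficients in $(-1,1)$, it gives an FRF test for exponential input-to-state stability that strictly extends the $H_\beta$ test and needs no dwell time. The test applies to Clegg integrators with delay, with high relative degree, and with integrating plants. The multipliers do not use the fact that resets occur at the zeros of $e_r$, so exploiting this fact may reduce the remaining conservatism.

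## References

[1] J. C. Clegg. A nonlinear integrator for servomechanisms. *Trans. AIEE, Part II*, 77:41–42, 1958.

[2] I. Horowitz and P. Rosenbaum. Non-linear design for cost of feedback reduction in systems with large parameter uncertainty. *Int. J. Control*, 21:977–1001, 1975.

[3] A. Baños and A. Barreiro. *Reset Control Systems*. Springer, 2011.

[4] N. Saikumar, R. K. Sinha, and S. H. HosseinNia. "Constant in gain Lead in phase" element: application in precision motion control. *IEEE/ASME Trans. Mechatronics*, 24:1176–1185, 2019.

[5] O. Beker, C. V. Hollot, Y. Chait, and H. Han. Fundamental properties of reset control systems. *Automatica*, 40:905–915, 2004.

[6] D. Nešić, L. Zaccarian, and A. R. Teel. Stability properties of reset systems. *Automatica*, 44:2019–2026, 2008.

[7] W. Aangenent, G. Witvoet, W. Heemels, M. van de Molengraft, and M. Steinbuch. Performance analysis of reset control systems. *Int. J. Robust Nonlinear Control*, 20:1213–1233, 2010.

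[8] A. Baños and A. Barreiro. Delay-independent stability of reset systems. *IEEE Trans. Automatic Control*, 54:341–346, 2009.

[9] P. Mercader, J. Carrasco, and A. Baños. IQC analysis of reset control systems with time-varying delay. Author manuscript, 2017.

[10] C. V. Hollot, Y. Zheng, and Y. Chait. Stability analysis for control systems with reset integrators. In *Proc. 36th IEEE CDC*, pages 1717–1719, 1997.

[11] J. Carrasco, A. Baños, and A. van der Schaft. A passivity-based approach to reset control systems stability. *Systems & Control Letters*, 59:18–24, 2010.

[12] S. van Loon, K. Gruntjens, M. Heertjes, N. van de Wouw, and W. Heemels. Frequency-domain tools for stability analysis of reset control systems. *Automatica*, 82:101–108, 2017.

[13] S. van den Eijnden, T. Chaffey, T. Oomen, and W. Heemels. Scaled graphs for reset control system analysis. *European J. Control*, 2024.

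[14] J. P. J. Krebbekx, R. Tóth, and A. Das. Reset controller analysis and design for unstable linear plants using scaled relative graphs. arXiv:2506.13518, 2025.

[15] A. A. Dastjerdi, A. Astolfi, and S. H. HosseinNia. Frequency-domain stability method for reset control systems. arXiv:2009.00569. Journal version: *Automatica*, 148:110737, 2023. Statements and numbering refer to the preprint.

[16] S. A. Hosseini and S. H. HosseinNia. Frequency domain stability and convergence analysis for general reset control systems architecture. arXiv:2502.09309, 2025.

[17] X. Zhang and L. Freidovich. Input-to-state stability of reset-integral sliding mode control for linear systems. arXiv:2608.03802, 2026.

[18] A. Megretski and A. Rantzer. System analysis via integral quadratic constraints. *IEEE Trans. Automatic Control*, 42:819–830, 1997.

[19] G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control*, 6:89–108, 1968.

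[20] R. N. Buitenhuis, N. Saikumar, and S. H. HosseinNia. Frequency-domain modelling of reset control systems using an impulsive description. arXiv:2009.13341, 2020.

[21] C. A. Desoer and M. Vidyasagar. *Feedback Systems: Input-Output Properties*. Academic Press, 1975.

[22] J. K. Hale and S. M. Verduyn Lunel. *Introduction to Functional Differential Equations*. Springer, 1993.

[23] S. Skogestad. Simple analytic rules for model reduction and PID controller tuning. *J. Process Control*, 13:291–309, 2003.

## Appendix A: Proof of Lemma 1

*Part 1.* Write $D=D((t',t))$, and first let $\gamma\ge0$. Replacing $f$ by $-f$ if necessary, assume that $f(t)\le f(t')$. Let $\mathcal E$ be the set of levels in $(f(t),f(t'))$ which lie outside the closed range of every continuous piece of $f$ on $[t',t]$. The range of a piece has length at most the integral of $|\dot f|$ over that piece. Hence the measure of $\mathcal E$ satisfies
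$$|\mathcal E|\ge f(t')-f(t)-\int_{t'}^t|\dot f| .$$
Each $y\in\mathcal E$ must be passed downwards by a reset, so $\gamma f_k\le y<f_k$ for some $t_k\in(t',t)$. This forces $f_k>0$ and $y\ge0$. Summing over the resets in $(t',t)$ with $f_k>0$ gives
$$D\ge\sum_k\int_{\gamma f_k}^{f_k}2y\,dy\ge\int_{\mathcal E}2y\,dy\ge|\mathcal E|^2,$$
which is the claim.

Now let $\gamma<0$. If there is no reset in $(t',t)$, the claim is clear. Otherwise let there be $m\ge1$ resets, the first with index $k$, and let $m(u)$ be the number of resets in $(u,t)$. Then
$$f(t)-f(t')=\int_{t'}^{t_k}\dot f(u)\,du+(\gamma^m-1)f_k+\int_{t_k}^t\gamma^{m(u)}\dot f(u)\,du .$$
The claim follows from $|\gamma^m-1|\le1-\gamma$ and $(1-\gamma)^2f_k^2=c_\gamma(1-\gamma^2)f_k^2\le c_\gamma D$.

*Part 2.* Since $f,\dot f\in L_2$, the signal $f$ tends to zero at $\pm\infty$. Integrating $2f\dot f$ between the resets gives $2\langle f,\dot f\rangle=D(\mathbb R)$. By part 1, the inequality $(u+v)^2\le u^2/\theta+v^2/(1-\theta)$ and the Cauchy–Schwarz inequality,
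$$|f(t)-f(t-\tau)|^2\le\frac{c_\gamma}\theta D((t-\tau,t))+\frac\tau{1-\theta}\int_{t-\tau}^t\dot f^2$$
for almost all $t$. Each instant belongs to $(t-\tau,t)$ for a set of $t$ of length $\tau$. Integration over $t$ therefore gives (5).

*Part 3.* The $k$-th reset reduces $|f|$ by $(1-|\gamma|)|f_k|$. Hence
$$\sum_k(1-|\gamma|)|f_k|\le|f(0)|+\int_0^T|\dot f| .$$
Multiplication by $c_\gamma$ completes the proof. ∎

## Appendix B: Proof of Theorem 2

Rescale time so that $\sigma=1$. The phase lag of $P$ increases strictly from $0$ to beyond $\pi$. Let $\omega_1$ and $\omega_2$ be the frequencies at which it equals $\pi/2$ and $\pi$, and set $P_i=|P(j\omega_i)|$. The gain and the phase of $L=P/s$ are strictly decreasing. By the Nyquist criterion, the base linear system is stable if and only if $P_1<\omega_1$. Thus
$$k_L=\omega_1\prod_i|1+j\omega_1T_i|.\tag{B.1}$$

*Statement 1.* By (4), for any $a\ge0$,
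$$\Re H/|S|^2=\varrho(a+\Re P)+\beta\big(|P|^2+a\Re P+\omega\Im P\big).$$
At $\omega_2$ this equals $(P_2-a)(\beta P_2-\varrho)$. If $a<P_2$, it is non-negative only when $\beta\ge\varrho/P_2$. The value at $\omega_1$ is then
$$\varrho a-\beta P_1(\omega_1-P_1)\le\varrho\big(a-P_1(\omega_1-P_1)/P_2\big).$$
This is negative for $a=0$, and also for all small $a>0$.

*Statement 2.* First let $h=0$ and $k<k_L$. The polynomial
$$k+s\prod_i(1+T_is)=k+s+q_1s^2+q_2s^3+\cdots$$
is Hurwitz, where $q_1=T_1+1$ and $q_2=\sum_{i<l}T_iT_l$. The second Hurwitz determinant of the reversed polynomial gives $kq_2<q_1$. In addition,
$$q_2\ge T_1,\qquad 2q_2=q_1^2-\sum_iT_i^2\ge q_1^2-T_1q_1=q_1 .$$
Hence $k_L\le\min\{2,1+1/T_1\}$.

If $h>0$, replace $e^{-sh}$ by $(1+sh/m)^{-m}$, with an integer $m$ so large that $h/m\le T_1$. This leaves $T_1$ and $\sigma$ unchanged. As $m\to\infty$ the strictly increasing phase lags converge locally uniformly. Therefore $\omega_1$ and (B.1) converge, and the bound passes to the limit.

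*Statement 3.* Write $P(j\omega)=kp$ with
$$p=u\,p_0\,e^{-j\varphi},\qquad p_0=\frac1{1+j\omega T_1},\qquad0<u\le1,\qquad0\le\varphi\le\omega .$$
For $0<\ell<1$ take $\varrho=k/\ell$, and let $g=\ell|p|^2-\Re p$. Condition (16) holds at $\omega=0$, where $g=\ell-1$, and at $\omega=\infty$, where $g=0$. For $0<\omega<\infty$ it is equivalent to
$$k\Big(\frac k\ell+c_\gamma b\Big)\Big(\frac1{\omega^2}+\frac1{b^2}\Big)g<1.\tag{B.2}$$
Since $\Re p_0=|p_0|^2$ and $u^2\le u$,
$$g\le u\Big(-(1-\ell)|p_0|^2+2|p_0|\,\big|\sin\tfrac\varphi2\big|\Big)\le\frac{\sin^2(\varphi/2)}{1-\ell}.\tag{B.3}$$

Next, $(y^{-2}+\frac13)\sin^2y\le1$ for all $y>0$. For $y<\pi$ this follows from the expansion $\csc^2y=y^{-2}+\frac13+\frac{y^2}{15}+\cdots$, whose coefficients are positive. For $y\ge\pi$ it is immediate. Taking $y=\varphi/2\le\omega/2$ and $b=2\sqrt3$ gives
$$(\omega^{-2}+b^{-2})\sin^2(\varphi/2)\le\tfrac14 .$$
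With $\ell=k/2$, (B.2) therefore holds if $k(2+2\sqrt3c_\gamma)<4-2k$, which is the stated bound. For $\gamma\ge0$ this bound exceeds $1/2$, and $k_L/4\le1/2$ by statement 2.

*Statement 4.* Take $\ell=1/2$ and $T_1\ge1$. By (B.3), $g\le\omega^2/2$. In addition,
$$g\le u\,\frac{\frac12-\cos\varphi+\omega T_1\sin\varphi}{1+\omega^2T_1^2}\le\frac{\omega^2(T_1+\frac12)}{1+\omega^2T_1^2}\le\frac2{T_1}.$$
With $b=T_1^{-1/3}$, the left-hand side of (B.2) is at most
$$k\big(2k+c_\gamma T_1^{-1/3}\big)\big(\tfrac12+2T_1^{-1/3}\big).$$
By statement 2, $k\le\alpha(1+1/T_1)$. The resulting upper bound depends only on $\alpha$, $\gamma$ and $T_1$, and tends to $\alpha^2<1$ as $T_1\to\infty$. ∎

*Justification of Remark 2.* The failure of the $H_\beta$ condition for small $a$ was shown under statement 1. If $0<a\le k$, keep the values $\varrho=2$ and $b=2\sqrt3$ used for statement 3. Since $a+2\Re P\le3k<2$,
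$$|F|^2-\varrho\Re F=|P|^2-\varrho\Re P+a(a+2\Re P-\varrho)\le|P|^2-\varrho\Re P,$$
so (16) still holds. If $a>k$, then $F$ is bounded and $\Re F\ge a-k>0$, so (16) holds for large $\varrho$.
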